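\documentclass[reprint,amsmath,amssymb,aps]{revtex4-1}

\newcommand{\oex}{\omega_{\rm ex}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wh}{\widehat}
\newcommand{\ba}{\bar{a}}
\newcommand{\bb}{\bar{b}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{Macroscopic Response to Arbitrarily Weak Resonant Probes\\ in Biharmonic Phase Oscillators Just Below the Synchronization Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Reconstruction of phase dynamics from macroscopic responses presumes that a weak periodic force leaves a linearly stable nonsynchronized population almost unchanged. We prove that this can fail in a noiseless infinite population. Let the frequency distribution be Gaussian or Lorentzian, and let the coupling consist of two sine modes whose strengths lie below the instability threshold by small, comparable margins. A sinusoidal force at the central frequency, of arbitrarily small amplitude $h$, then raises the order parameter to a fixed level within the time $h^{-1}\ln(1/h)$. The level depends on neither $h$ nor the margins. Without force, the same state is nonlinearly unstable in the Sobolev space $H^{\nu}$ for $0\le\nu<1/2$, while its order parameters are stable and damped for $\nu>1/2$. For linearly stable systems with finitely many modes and an analytic frequency distribution, we also show that probes shorter than $c/h$ are harmless.
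\end{abstract}

\maketitle

Large populations of rhythmic elements are often accessible only through a collective signal, and a natural way to study them is to measure their response to a weak periodic force. For coupled phase oscillators, the response theory was developed in Refs.~\cite{sakaguchi-88,daido-15,terada-20}. Yamaguchi and Terada \cite{yamaguchi-23} turned it into a method for reconstructing the coupling function, the frequency distribution, and the time delay, and a related method has since been proposed for Stuart--Landau oscillators \cite{choi-26}. The method of Ref.~\cite{yamaguchi-23} records long-time responses in a stable nonsynchronized state, and it is regarded as noninvasive because the force is weak. We ask whether weakness is enough. If the state is linearly stable, does the response remain small for all times as the amplitude of the force tends to zero?

Two lines of earlier work bear on this question. The first is nonlinear Landau damping. Small and sufficiently regular perturbations of a linearly stable nonsynchronized state are damped in the Kuramoto model \cite{fernandez-16,dietert-16}, and the authors of Ref.~\cite{fernandez-16} note that their result extends to finitely many coupling modes. They assume four derivatives and ask what happens for rougher perturbations. These theorems do not cover a force that stays on.

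The second line concerns couplings with several modes. A second mode changes the scaling at the onset of synchronization and makes amplitude expansions singular \cite{daido-94,crawford-95,chiba-11}. Closest to our work, Komarov and Pikovsky \cite{komarov-14} found synchronized states of the biharmonic model below the linear threshold. They also observed numerically that finite populations leave the nonsynchronized state, and attributed this to finite-size effects. Terada and Yamaguchi \cite{terada-20} remarked that bistability may make the response jump under a finite force. Bistability alone, however, does not decide whether the force must exceed a positive threshold.

Here we prove that there need not be any threshold. The force starts a cascade of echoes between the first and second modes, and the cascade continues even if the force is removed. The essential assumptions are the absence of noise, reflection symmetry, a resonant force, and two coupling strengths just below the critical value. We also identify two regimes in which the probe is harmless.

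We use the model of Ref.~\cite{yamaguchi-23} with $d$ Fourier modes,
\begin{equation}
\begin{split}
\frac{d\theta_j}{dt}&=\omega_j+\frac1N\sum_{k=1}^N\Gamma\big(\theta_j(t)-\theta_k(t-\tau)\big)+H(\theta_j,t),\\
\Gamma(\theta)&=-\sum_{m=1}^{d}K_m\sin(m\theta+\alpha_m),\\
H(\theta,t)&=-\Theta(t)\sum_{m=1}^{d}h_m\sin[m(\theta-\oex t)],
\end{split}
\end{equation}
where $\Theta$ is the step function and $\bh=(h_1,\dots,h_d)$. All our statements concern the limit $N\to\infty$ \cite{lancellotti-05}, in which the density $F(\theta,\omega,t)$ obeys
\begin{equation}
\label{eq:EOC}
\begin{split}
&\partial_tF+\partial_\theta[(\omega+V)F]=0,\quad
V=\sum_{m=1}^d{\rm Im}\big(U_me^{-im\theta}\big),\\
&U_m(t)=h_me^{im\oex t}+K_me^{-i\alpha_m}z_m(t-\tau)
\end{split}
\end{equation}
for $t\ge0$. Here $z_n=\iint e^{in\theta}F\,d\theta\,d\omega$ are the order parameters. Unless stated otherwise, the system is in the nonsynchronized state $F_0=g(\omega)/(2\pi)$ for $t\le0$.

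We assume throughout that the frequency density $g$ is analytic on a strip $|{\rm Im}\,\omega|\le\gamma_0$ and satisfies $|g(\omega)|\le C/(1+|\omega|^2)$ there. Then $\wh g(\eta)=\int e^{i\eta\omega}g\,d\omega$ is $O(e^{-\gamma_0|\eta|})$. The linear feedback in the mode $n$ has the kernel
\begin{equation}
J_n(t)=\tfrac n2K_ne^{-i\alpha_n}\,\wh g\big(n(t-\tau)\big)\Theta(t-\tau).
\end{equation}
The state $F_0$ is called linearly stable if $\int_0^\infty J_ne^{-\lambda t}dt\neq1$ for ${\rm Re}\,\lambda\ge0$ and $1\le n\le d$. In that case the linearized response $z_n^{\rm lin}$ is $O(\norm{\bh})$ for all times, and $e^{-in\oex t}z_n^{\rm lin}\to\chi_nh_n$ with the susceptibility $\chi_n$ of Refs.~\cite{terada-20,yamaguchi-23}.

Our main results concern the following {\bf biharmonic model}. The density $g$ is even and satisfies $\wh g\ge0$, as Gaussian and Lorentzian densities do. We set $d=2$ and $\tau=\alpha_1=\alpha_2=\oex=0$, so that the force is tuned to the central frequency. With $K_c=2/[\pi g(0)]$, the coupling strengths are
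\begin{equation}
\label{eq:margins}
K_n=(1-\delta_n)K_c,\qquad 0<\delta\le\delta_1,\delta_2\le2\delta<1 .
\end{equation}
Each $J_n$ is nonnegative with integral $1-\delta_n$, so $F_0$ is linearly stable. The linear theory predicts $z_1\to h_1/(\delta_1K_c)$.

{\bf Theorem 1.} {\it There are $r_*>0$ and $\delta_*>0$, depending only on $g$, such that the following holds in the biharmonic model with $\delta\le\delta_*$. For every sufficiently small $h>0$, the force with $h_1=h$ and any $h_2\in[0,h]$ produces
\begin{equation}
z_1(T)\ge r_*\quad\text{at some time }T\le h^{-1}\ln(1/h).
\end{equation}
The conclusion persists if the force is ramped down to zero by a suitable time $T_{\rm off}$, up to which $|z_1|+|z_2|\le C_\delta h$.}

The choice $h_2=0$ is the single-mode probe used in Ref.~\cite{yamaguchi-23}. The last assertion shows that a response of order $h$ throughout an experiment does not guarantee that the population stays near $F_0$ afterwards. It also leads to a regularity threshold for the unforced equation.

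{\bf Theorem 2.} {\it Let $\bh=0$ and $\tau=0$. Consider initial densities $F(0)$ with frequency marginal $g$, and let $D_\nu$ be the norm of $F(0)-F_0$ in $H^\nu(\mathbb T\times\mathbb R)$.

(i) Let $0\le\nu<1/2$. In the biharmonic model with $\delta\le\delta_*$, there are smooth initial densities with arbitrarily small $D_\nu$ for which $\sup_tz_1(t)\ge r_*$.

(ii) Let $\nu>1/2$. In every linearly stable model, if $D_\nu$ is small enough, then $\sup_t|z_n(t)|\le CD_\nu^{2/3}$ and $z_n(t)\to0$ for $1\le n\le d$.}

For the Vlasov--Poisson equation, Lin and Zeng \cite{lin-11} found a Sobolev threshold below which small undamped waves exist. In Theorem 2(i) the order parameter reaches a size independent of the perturbation. The next result gives conditions under which the response theory can be trusted.

{\bf Theorem 3.} {\it Let $F_0$ be linearly stable, with arbitrary $\tau\ge0$, $\alpha_m$, and $\oex$. There are $c,C>0$ with the following properties.

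(i) If the force is switched off at a time $T_{\rm off}\le c/\norm{\bh}$, then $\sup_t|z_n-z_n^{\rm lin}|\le C\norm{\bh}^2T_{\rm off}$ and $z_n(t)\to0$ for $1\le n\le d$.

(ii) If $d=1$ and a force with $|h_1|\le c$ stays on forever, then $\sup_t|z_1-z_1^{\rm lin}|\le C|h_1|^3$, and $z_2$ differs from its second-order term by at most $Ch_1^4$ for all times.}

Part (i) shows that, for fixed $\delta$, the time in Theorem 1 is optimal up to the logarithm. Part (ii), a short consequence of the Ott--Antonsen reduction \cite{ott-08}, justifies the formulae of Ref.~\cite{yamaguchi-23} for Sakaguchi--Kuramoto coupling under first-mode forcing.

We now describe the mechanism behind Theorem 1. Choose the unit of time so that $\pi g(0)=1$, which gives $K_c=2$ and $\int_0^\infty\wh g=1$. By reflection symmetry the fields $a=U_1$ and $b=U_2$ are real, and $V=-a\sin\theta-b\sin2\theta$. We set $a=b=0$ for $t<0$. The field $a$ moves a disturbance from the Fourier mode $n$ to $n\pm1$. It cannot carry the disturbance across $n=0$, because that mode is conserved. The field $b$ can move it from $-1$ to $1$, which reverses phase mixing and produces an echo \cite{gould-67,ott-echo-08}.

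The relevant nonlinear terms are
\begin{equation}
\label{eq:E}
\begin{split}
E_0[a]&=\int\wh g(x_1+x_2)\,a(t-x_1)a(t-x_2)\,dx,\\
E_1[a,b]&=\int\wh g(2x_2-x_1)\,a(t-x_1)b(t-x_2)\,dx,\\
E_2[a,b]&=\int\wh g(x_3+2x_2-x_1)\\
&\qquad\times a(t-x_1)b(t-x_2)a(t-x_3)\,dx,
\end{split}
\end{equation}
where the domains are $x_1>x_2>0$ and $x_1>x_2>x_3>0$. Heuristically, slowly varying fields obey
\begin{equation}
\label{eq:heuristic}
\delta_1a\simeq h_1+\tfrac12E_1,\qquad
\delta_2b\simeq h_2+E_0+\tfrac12E_2 .
\end{equation}
The term $E_0$ is the second-order response measured in Ref.~\cite{yamaguchi-23}, and it seeds $b$. The echo $E_2$ amplifies $b$ at the rate $a/\sqrt{\delta_2}$, and the echo $E_1$ then amplifies $a$. For small $\delta$ this growth is faster than the locking rate $a$, so locking has no time to saturate it. Explosive amplitude equations with memory of this kind are known in critical-layer theory \cite{hickernell-84}, and chains of plasma echoes were constructed in Ref.~\cite{bedrossian-21}.

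The proof does not assume \eqref{eq:heuristic}. Appendix~\ref{app:A} shows that the terms \eqref{eq:E} keep the exact fields almost monotone and force $b$ to grow quickly, and that this growth makes all other terms negligible. Appendix~\ref{app:B} treats the removal of the force and Theorem 2(i). Appendix~\ref{app:C} proves Theorems 2(ii) and 3.

In summary, linear stability and a weak force do not by themselves make a response measurement noninvasive. In the biharmonic model just below threshold, every sufficiently weak resonant sinusoidal probe eventually produces a macroscopic order parameter. Keeping the product of amplitude and duration small prevents this. We have not followed the solution beyond the level $r_*$, so we do not claim that it stays synchronized. The exact region of coupling strengths in which the cascade occurs, the borderline case $\nu=1/2$, and the effects of detuning, phase lags, and noise on the cascade remain open.

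\appendix
\begin{widetext}

\section{Growth of the response}
\label{app:A}

\subsection{Path expansion}
\label{sec:paths}

This subsection applies to the general model. Write $F=g\rho$, where $\rho$ is the conditional density of the phase, and put $\rho_n=\int e^{in\theta}\rho\,d\theta$. Then $|\rho_n|\le1$, $\rho_0=1$, and
\begin{equation}
\label{eq:moments}
\partial_t\rho_n=in\omega\rho_n+\frac n2\sum_{m=1}^d\big(U_m\rho_{n-m}-U_m^*\rho_{n+m}\big).
\end{equation}
Iterating Duhamel's formula produces sums over paths $\bn=(n_0,\dots,n_k)$ with steps $m_j=n_j-n_{j-1}$, where $1\le|m_j|\le d$. A time $x$ spent at $n$ contributes $e^{in\omega x}$. The $j$th step, taken at the time $t_j$, contributes $U_{m_j}(t_j)$, with $U_{-m}=U_m^*$. The numerical weight is $c_{\bn}=\prod_{j=1}^k\frac{n_j}{2}{\rm sgn}(m_j)$, so only paths with $n_1,\dots,n_k\ne0$ occur. We define $N_n$ by
\begin{equation}
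\label{eq:Nn}
z_n(t)=\frac n2\int_0^t\wh g\big(n(t-s)\big)U_n(s)\,ds+N_n(t).
\end{equation}

\subsection{Equations for the two fields}

For the rest of this appendix we consider the biharmonic model with $\pi g(0)=1$, and we may take $\gamma_0\le1$. The constants $c,C>0$ depend only on $g$, and $f\asymp f'$ means $cf'\le f\le Cf'$. We choose a small $\kappa\le1/3$ first, then small $A_*$ and $\delta_*$, all depending only on $g$. Finally we fix $\delta\le\delta_*$ and take $h$ small. Constants in $O_\delta$ and $C_\delta$ may depend on $\delta$. All functions of time below are set to zero for $t<0$.

Equations \eqref{eq:EOC} and \eqref{eq:Nn} give
\begin{equation}
\label{eq:fields}
a=p+J_1*a,\qquad b=q+J_2*b,\qquad p=h_1+K_1N_1,\qquad q=h_2+K_2N_2,
\end{equation}
with $J_n(t)=(1-\delta_n)n\wh g(nt)\ge0$. The renewal function $R_n=\sum_{j\ge0}J_n^{*j}*\Theta$ is nondecreasing, and $a=p*dR_1$, $b=q*dR_2$. For $t,x\ge0$ we have
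\begin{equation}
\label{eq:R}
R_n(t)\asymp\min(1+t,1/\delta),\qquad R_n(t)-R_n(t-x)\le C(1+x).
\end{equation}
Indeed, both upper bounds follow from the identity
\[
1=\delta_nR_n(t)+\int_0^\infty J_n(x)[R_n(t)-R_n(t-x)]\,dx .
\]
Integrating it over $[0,t]$ gives $t\le(2\delta t+C)R_n(t)$, which together with $R_n\ge1$ gives the lower bound.

A bar denotes the running maximum, $\bar f(t)=\sup_{s\le t}f(s)$. Note that $\ba\ge a(0)=h$. Define
\begin{equation}
\sigma(t)=\int_0^t\ba\,ds,\qquad \cI f(t)=\int_0^tf\,\ba\,ds,\qquad S=\cI\bb,\qquad Y=\cI^2\bb,
\end{equation}
and the nondecreasing comparison functions
\begin{equation}
P=h+\frac{K_1}4E_1[\ba,\bb],\qquad
Q=h_2+\frac{K_2}2E_0[\ba]+\frac{K_2}4E_2[\ba,\bb].
\end{equation}
We shall prove that
\begin{equation}
\label{eq:H}
\tfrac12P\le p\le2P,\qquad \tfrac12Q\le q\le2Q,\qquad
p\ge(1-\kappa^2)\bar p,\qquad q\ge(1-\kappa)\bar q
\end{equation}
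as long as $\max(\ba,\bb)\le A_*$.

Put $t_0=1/\delta$ and consider first the interval $[0,2t_0]$. By \eqref{eq:moments}, $|z_1|+|z_2|\le C\int_0^t(|a|+|b|)ds$, so Gronwall's inequality gives $a,b=O_\delta(h)$. The only two-step path from $0$ to $2$ is $(0,1,2)$. Two and three iterations of Duhamel's formula therefore give
\begin{equation}
\label{eq:initial}
N_1=O_\delta(h^2),\qquad N_2=\tfrac12E_0[a]+O_\delta(h^3t^3).
\end{equation}
It follows that $a$ and $\ba$ both equal $hR_1[1+O_\delta(h)]$. Moreover $E_0[\ba]\ge h^2t^2/C_\delta$, $E_1=O_\delta(h^2)$, and $E_2=O_\delta(h^3t^3)$. Hence $p=P[1+O_\delta(h)]$ and $q=Q[1+O_\delta(h)]$, and \eqref{eq:H} holds on $[0,2t_0]$. On this interval we also have $\sigma=O_\delta(h)$, $S=O_\delta(h^2)$, and $Y=O_\delta(h^3)$.

\subsection{Monotonicity of the echo terms}

{\bf Lemma 1.} {\it We have $E_2[\ba,\bb]\le2Y$ and, in the sense of distributions,
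\begin{equation}
\label{eq:dE}
\frac{\bb(t)}2\int_0^\infty\wh g(x)\ba(t-x)\,dx\le\frac{d}{dt}E_1[\ba,\bb]\le2\ba\bb,\qquad
\frac{d}{dt}E_2[\ba,\bb]\ge\frac{\ba}3E_1[\ba,\bb].
\end{equation}
If $a\ge(1-\kappa^2)\ba$ and $b\ge(1-\kappa)\bb$ on $[0,T]$, then $E_1[a,b]-E_1[\ba-a,\bb-b]$ and $E_2[\ba,b]$ are nondecreasing there.}

{\it Proof.} For the first bound, use $\ba(t-x_1)\le\ba(t-x_2)$ and integrate $\wh g$ over $x_1$. For the others we may assume that $a,b,\ba,\bb$ are smooth. Indeed, convolution with a mollifier supported in $t>0$ preserves the monotonicity of $\ba,\bb$ and the inequalities between the four functions.

Let $I_j$ be the integral in \eqref{eq:E} with the factor at $t-x_j$ differentiated. The argument of $\wh g$ in $E_1$ is constant along the direction $(2,1)$. Integrating along this direction gives, for any $u$ and $v$,
\[
2I_1+I_2=B[u,v]:=\int_0^\infty\wh g(x)\,u(t-x)\,[v(t)+v(t-x)]\,dx .
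\]
For $(u,v)=(\ba,\bb)$ both $I_j$ are nonnegative. Thus $dE_1/dt=I_1+I_2$ lies between $B/2$ and $B$, where $B=B[\ba,\bb]$. This proves the first part of \eqref{eq:dE}. Under the additional hypothesis, put $e=\ba-a$. Eliminating the derivative of the nonmonotone factor, we obtain
\[
\frac d{dt}E_1[\ba,b]=B[\ba,b]-I_1[\ba,b]\ge\Big(\frac12-\kappa\Big)B,\qquad
\frac d{dt}E_1[e,\bb]=\frac{B[e,\bb]+I_2[e,\bb]}2\le\kappa^2B .
\]
Hence $E_1[\ba,b]-E_1[e,\bb]=E_1[a,b]-E_1[e,\bb-b]$ is nondecreasing.

For $E_2[\ba,v]$ we integrate along $(3,1,1)$. The faces $x_3=0$ and $x_1=x_2$ contribute, and
\[
3I_1+I_2+I_3=B'[v]:=\ba E_1[\ba,v]+2\int_{x_2>x_3>0}\wh g(x_2+x_3)\,\ba(t-x_2)v(t-x_2)\ba(t-x_3)\,dx .
\]
Therefore $dE_2[\ba,\bb]/dt\ge B'[\bb]/3$, and $dE_2[\ba,b]/dt=B'[b]-2I_1[\ba,b]\ge(\frac13-\kappa)B'[\bb]\ge0$. \hfill$\square$

\subsection{Growth of the second field}

{\bf Lemma 2.} {\it Suppose that \eqref{eq:H} holds on $[0,T]$, where $T\ge2t_0$, and that $A=\max(\ba(T),\bb(T))\le A_*$. Put $\epsilon=\delta+\sqrt A$ and $\ell=C_0\sqrt\epsilon$, where $C_0\ge1$ is a suitable constant depending only on $g$. Then on $[0,T]$
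\begin{equation}
\label{eq:L2a}
a\ge(1-\kappa^2)\ba,\qquad b\ge(1-\kappa)\bb,\qquad \cI\bb\le\ell\,\bb,\qquad
\ba^2\le C\ell P,\qquad Q\le CP,\qquad \bb\le C\ba,
\end{equation}
and at the time $T$}
\begin{equation}
\label{eq:L2b}
P\asymp h+S,\qquad Q\asymp h_2+\ba^2+Y,\qquad \epsilon^2A\le CP,\qquad \epsilon^2\bb\le CQ .
\end{equation}

{\it Proof.} {\it Step 1: the linear feedback.} For $s\le t$ we have $a(s)\le(\bar p*dR_1)(t)\le a(t)/(1-\kappa^2)$, and similarly for $b$. This gives the first two inequalities. The functions $a_*=P*dR_1=R_1*dP$ and $b_*=Q*dR_2$ are nondecreasing, and $\ba\asymp a_*$, $\bb\asymp b_*$. By \eqref{eq:R},
\begin{align}
&\delta\ba\le CP,\qquad \delta\bb\le CQ,\qquad a_*(t)-a_*(t-x)\le C(1+x)P(t)\quad(x\ge0),\label{eq:up}\\
&\ba(t)\ge cxP(t-x),\qquad \bb(t)\ge cxQ(t-x)\qquad(0\le x\le t_0).\label{eq:low}
\end{align}

{\it Step 2: slow variation.} Let $t\ge t_0$. By \eqref{eq:dE}, \eqref{eq:low}, and $\bb\le\epsilon^2$,
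\[
P(t)\le P(t-1/\epsilon)+C\ba(t)\bb(t)/\epsilon\le C\epsilon\,\ba(t).
\]
Put $\Lambda=c_1/\epsilon$ with a small constant $c_1\le1/2$. We have $\Lambda\ge1$ when $A_*$ and $\delta_*$ are small. Then \eqref{eq:up} gives $a_*(t-2\Lambda)\ge a_*(t)/2$, so
\begin{equation}
\label{eq:slow}
\ba(t-2\Lambda)\ge c\,\ba(t)\qquad(t_0\le t\le T).
\end{equation}
Consequently $E_0[\ba]\asymp\ba^2$ for $t\ge t_0$, and Lemma 1 gives $c[S-S(t_0)]\le E_1[\ba,\bb]\le2S$. Since $S\ge2S(t_0)$ for $t\ge2t_0$, it also gives $c[Y-Y(2t_0)]\le E_2[\ba,\bb]\le2Y$. Now $S(t_0)\le h$ and $Y(2t_0)\le h^2\le\ba^2$. Hence $P\asymp h+S$ on $[0,T]$ and $Q\asymp h_2+\ba^2+Y$ on $[t_0,T]$. The upper bound for $Q$ holds on all of $[0,T]$.

{\it Step 3: growth.} Let $t\ge2t_0$. Monotonicity gives
\[
Y(t)-Y(t-\Lambda)\le\Lambda\ba(t)S(t-2\Lambda)+2\Lambda^2\ba(t)^2\bb(t),\qquad
Y(t-\Lambda)\ge\Lambda\ba(t-2\Lambda)S(t-2\Lambda).
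\]
Using \eqref{eq:slow}, $\ba\le\epsilon^2$, and \eqref{eq:low}, we find
\[
Y(t)\le CY(t-\Lambda)+C\epsilon^2\bb(t)\le CQ(t-\Lambda)+C\epsilon^2\bb(t)\le C\epsilon\,\bb(t).
\]
For $t\le2t_0$ the same bound follows from $Y\le\sigma^2\bb$. Thus $S^2=2\cI(\bb S)\le2\bb Y\le C\epsilon\bb^2$. This is $\cI\bb\le\ell\bb$, and it fixes $C_0$. In particular $Y\le\ell S$.

{\it Step 4: comparison of the fields.} If $a_*(t)\le\delta^2$, then $\ba^2\le C\delta P\le C\ell P$ by \eqref{eq:up}. Otherwise choose $t'<t$ with $a_*(t')=a_*(t)/2$. On $[t',t]$ we have $P\ge c\delta^3$, which is much larger than $h$, and so $P\le CS$. Summing the last bound in \eqref{eq:up} over unit intervals gives
\[
a_*(t)/2\le CP(t)+C\int_{t'}^tP\,ds\le CP(t)+CY(t)/\ba(t).
\]
Since $\ba\le\ell$ and $Y\le C\ell P$, we again obtain $\ba^2\le C\ell P$.

It follows that $Q\le CP$, and hence $b_*\le CR_2*dP\le CR_1*dP=Ca_*$. Finally, at the time $T$ we have $A\le C\ba$ and $\epsilon^2\le C(\delta+\ba)$. The last two bounds in \eqref{eq:L2b} follow from \eqref{eq:up} and $\ba^2\le C\min(P,Q)$. \hfill$\square$

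Write $\Delta(s)=\sigma(T)-\sigma(s)$. The bound $\cI\bb\le\ell\bb$ will be used in the forms
\begin{equation}
\label{eq:memory}
\cI^k\bb(T)=\int_0^T\bb\,\frac{\Delta^{k-1}}{(k-1)!}\,d\sigma,\qquad
\cI^{k+1}\bb\le\ell\,\cI^k\bb,\qquad
\bb(s)\le2\bb(T)e^{-\Delta(s)/(2\ell)} .
\end{equation}
The last one follows by multiplying $\bb(s)\Delta^k/k!\le\cI^k\bb(T)\le\ell^k\bb(T)$ by $(2\ell)^{-k}$ and summing over $k$.

\subsection{Estimate of the remaining terms}

{\bf Lemma 3.} {\it Under the assumptions of Lemma 2, at the time $T$,}
\begin{equation}
\label{eq:L3}
\big|N_1-\tfrac14E_1[a,b]\big|\le C\ell P,\qquad
\big|N_2-\tfrac12E_0[a]-\tfrac14E_2[a,b]\big|\le C\ell Q .
\end{equation}

The full path expansion need not converge, because $\sigma(T)$ can be large. We therefore treat the action of $a$ before the first step of size two exactly, and expand the subsequent evolution to finite order. In this subsection $\norm{\cdot}_2$ is the $L^2$ norm on a horizontal line in the complex $\omega$ plane.

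\subsubsection{Evolution under the first field alone}

Let $\rho^a$ be the conditional density generated from the uniform one by the field $-a\sin\theta$. By \eqref{eq:moments}, its moments have the Ott--Antonsen form \cite{ott-08} $\rho^a_j=w^j$ for $j\ge0$, where
\[
\partial_tw=i\omega w+\frac a2(1-w^2),\qquad w(\omega,0)=0 .
\]
For ${\rm Im}\,\omega=\gamma\ge0$ we have $\partial_t|w|^2=-2\gamma|w|^2+a(1-|w|^2)\,{\rm Re}\,w$. Thus $w$ is analytic in the upper half plane and continuous up to the real axis, and for $\gamma>0$
\begin{equation}
\label{eq:w}
|w|<1,\qquad |w|\le\frac{\ba}{2\gamma},\qquad \norm{w}_2^2\le\frac{\pi\ba^2}{4\gamma}.
\end{equation}
To prove the last bound we use $\mathcal E=-\ln(1-|w|^2)\ge|w|^2$, a form of the energy used by Dietert \cite{dietert-16}. It satisfies $\partial_t\mathcal E\le-2\gamma\mathcal E+a\,{\rm Re}\,w$. Integrate this along $\omega=x+i\gamma$ with the weight $M^2/(x^2+M^2)$. By Poisson's formula the last term becomes $\pi Ma\,{\rm Re}\,w(i\gamma+iM)\le\pi\ba^2/2$. Integrating in time and letting $M\to\infty$ gives the claim.

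Define $u_j(\eta,s)=\int g\,e^{i\eta\omega}\rho_j^a(\omega,s)\,d\omega$. Then $u_0=\wh g$ and $u_{-j}(\eta,s)=u_j(-\eta,s)^*$. Let $w^{(1)}$ be the part of $w$ linear in $a$. The corresponding part of $u_1$ is
\[
u^{(1)}(\eta,s)=\frac12\int_0^\infty\wh g(\eta+x)\,a(s-x)\,dx,\qquad |u^{(1)}|\le C\ba(s)\min(1,e^{-\gamma_0\eta}).
\]
We have $w-w^{(1)}=-\frac12\int_0^se^{i\omega(s-s')}aw^2\,ds'$. Shifting the contour to ${\rm Im}\,\omega=\gamma\in(0,\gamma_0]$ and using \eqref{eq:w}, we obtain
\begin{equation}
\label{eq:u}
|u_1-u^{(1)}|\le Ce^{-\gamma\eta}\,\frac{\ba(s)^3}{\gamma^2},\qquad
|u_j|\le Ce^{-\gamma\eta}\,\frac{\ba(s)^2}{\gamma}\quad(j\ge2).
\end{equation}
On the line $\gamma=\gamma_0$ we have $w=w^{(1)}+O(\ba^3)$. Also $\int g\,(w^{(1)})^2d\omega=E_0[a]/2$. Hence $\rho^a$ contributes to $z_1$ the linear term of \eqref{eq:Nn} plus $O(\ba^3)$, and it contributes $E_0[a]/2+O(\ba^4)$ to $z_2$. By Lemma 2, both errors are within the bounds \eqref{eq:L3}.

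\subsubsection{Terms of finite order}

Let $\rho^b$ be the first-order response of the uniform density to $-b\sin2\theta$. Its only nonzero moments are $\rho^b_{\pm2}(s)=\int_0^se^{\pm2i\omega(s-s')}b(s')\,ds'$, and it gives the linear term of $z_2$. The difference $\rho-\rho^a-\rho^b$ vanishes initially and solves the continuity equation with the velocity $\omega+V$ and the source $-\partial_\theta f$, where
\[
f=-b\sin2\theta\,\Big(\rho^a-\frac1{2\pi}\Big)+V\rho^b .
\]
Let $\Phi_{s,t}$ be the flow of $\dot\theta=\omega+V$, and put $\psi_s=e^{in\Phi_{s,T}}$ for $n=1$ or $2$. Then
\begin{equation}
\label{eq:duhamel}
(\rho_n-\rho^a_n-\rho^b_n)(T)=\int_0^Tds\int_0^{2\pi}f\,\partial_\theta\psi_s\,d\theta .
\end{equation}

Replace $V$ by $\zeta V$ in the flow, and let $\psi_s^{(k)}$ be the Taylor coefficients of $\psi_s$ at $\zeta=0$. At $\zeta=1$ write $\psi_s=\sum_{k\le6}\psi_s^{(k)}+\psi_s^{\rm rem}$. After integration against $g$, the polynomial part of \eqref{eq:duhamel} is the finite sum of the terms
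\[
W_{\bn}=c_{\bn}\int_{0<t_1<\dots<t_k<T}u_{n_0}(\eta,t_1)\,b(t_1)\prod_{j=2}^kU_{|m_j|}(t_j)\,dt,\qquad
\eta=\sum_{j=1}^kn_j(t_{j+1}-t_j),
\]
where $t_{k+1}=T$. The paths satisfy $|m_1|=2$ and $n_k=n$. Their lengths are $1\le k\le7$ if $n_0\ne0$, and $2\le k\le8$ if $n_0=0$.

A path that visits a negative integer must contain the step $-1\to1$. Note also that a bound $C\ell\,\cI^n\bb(T)$ suffices for \eqref{eq:L3}, because $S\le CP$ and $Y\le CQ$. There are three cases.

(a) {\it The path visits no negative integer.} Then $\eta\ge T-t_1$, and \eqref{eq:u} with $\gamma=\gamma_0$ gives $|W_{\bn}|\le CA^{k+\min(n_0,2)}$. The exponent is at least $2$. It equals $2$ only for $(n_0,k)=(0,2)$ or $(1,1)$, and no such path ends at $2$. Thus $|W_{\bn}|\le CA^2\le C\ell P$ for $n=1$, and $|W_{\bn}|\le CA^3\le C\ell Q$ for $n=2$.

(b) {\it The path visits a negative integer and $n_0=0$.} Since $n_1=\pm2$, we have $k\ge n+2$. Use $b(t_1)\le\bb(t_2)$, integrate $\wh g(\eta)$ over $t_1$, and bound the other fields by $C\ba$. This gives $|W_{\bn}|\le C\cI^{k-1}\bb\le C\ell\,\cI^n\bb$.

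(c) {\it The path visits a negative integer and $n_0\neq0$.} Here $|\eta|\le C(T-t_1)$. Choose $\gamma=\gamma_0/(1+T-t_1)$ in \eqref{eq:u}. Then $e^{\gamma|\eta|}\le C$ and $\ba(t_1)/\gamma\le C(\ell+\Delta)$, where $\Delta=\Delta(t_1)$. Hence $|u_{n_0}|\le C\ba(t_1)(1+\Delta^2)$. The integrations over $t_2,\dots,t_k$ give at most $C\Delta^{k-1}$, so $|W_{\bn}|\le C\cI^k\bb$ by \eqref{eq:memory}. This suffices if $k\ge n+1$.

The only remaining paths are $(-1,1)$ and $(-1,1,2)$, for which $k=n$ and $c_{\bn}=1/2$. In these we replace $u_{-1}(\eta,t_1)$ by $u^{(1)}(-\eta,t_1)$. The difference is at most $C\ba(t_1)(\ell+\Delta)^2$, which costs $C\ell^2\cI^n\bb$. The resulting integrals are exactly $E_1[a,b]/4$ and $E_2[a,b]/4$.

\subsubsection{The Taylor remainder}

Fix $s<T$ and write $\Delta=\Delta(s)$. Set $\beta=\frac14e^{-C_1\Delta}$ and $\gamma=\beta\gamma_0/(1+T-s)$, with a large constant $C_1$. We consider complex initial phases with $|{\rm Im}\,\theta|\le\beta$ and complex frequencies with $|{\rm Im}\,\omega|\le\gamma$.

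The flow stays in the strip $|{\rm Im}\,\Phi|\le1$ in two cases. For $\zeta=1$, this follows from $|{\rm Im}\,V(\Phi)|\le C\ba\,|{\rm Im}\,\Phi|$ and Gronwall's inequality. For complex $|\zeta|\le c/\Delta$, it holds because $\vartheta(t)=\Phi_{s,t}-\theta-\omega(t-s)$ is bounded by $C|\zeta|\Delta\le1/2$. In both cases
\[
|\vartheta(t)|\le|\zeta|\,\Big|\int_s^tV\big(\theta+\omega(t'-s),t'\big)\,dt'\Big|+C|\zeta|\int_s^t\ba\,|\vartheta|\,dt' .
\]
By Plancherel's theorem, the first integral has $L^2$ norm in $\omega$ at most $C(\int_s^T\ba^2dt)^{1/2}\le C\sqrt{A\Delta}$. Gronwall's and Minkowski's inequalities yield
\[
\norm{\psi_s-\psi_s^{(0)}}_2\le C\norm{\vartheta(T)}_2\le C|\zeta|\sqrt{A\Delta}\,e^{C|\zeta|\Delta}.
\]
Cauchy's formula on $|\zeta|=c/\Delta$ then gives $\norm{\psi_s^{(k)}}_2\le C\sqrt{A\Delta}\,(\Delta/c)^{k-1}$ for $k\ge1$. We sum the tail of the Taylor series if $\Delta\le c/2$, and use the triangle inequality otherwise. In either case
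\begin{equation}
\label{eq:psi}
\norm{\psi_s^{\rm rem}}_2\le C\sqrt A\,\Delta^6e^{C\Delta},
\end{equation}
uniformly for $|{\rm Im}\,\theta|\le\beta$ and on all lines with $|{\rm Im}\,\omega|\le\gamma$.

Let $\mathcal R$ be the contribution of $\psi_s^{\rm rem}$ to $z_n(T)$. For the part $V\rho^b$ of $f$, we integrate by parts in $\theta$ and use $\norm{\rho^b_{\pm2}(s)}_2\le C\norm{b}_{L^2(0,s)}$ on the real line.

For the other part, expand $-\sin2\theta\,\partial_\theta\psi_s^{\rm rem}=\sum_j\varphi_j(\omega)e^{ij\theta}$. We must bound $b(s)\sum_{j\ne0}\int g\,\varphi_j\rho_j^a\,d\omega$. By analyticity in $\theta$, $\norm{\varphi_j}_2$ is at most $C(1+|j|)e^{-\beta|j|}$ times the right side of \eqref{eq:psi}. These factors sum to at most $Ce^{C\Delta}$. Shift the contour to ${\rm Im}\,\omega=\gamma$ for $j>0$ and to ${\rm Im}\,\omega=-\gamma$ for $j<0$. On these lines \eqref{eq:w} gives $\norm{\rho_j^a}_2\le C\ba(s)\gamma^{-1/2}\le C\sqrt{\ba(s)}\,e^{C\Delta}$. The Cauchy--Schwarz inequality for both parts gives
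\begin{equation}
\label{eq:calR}
|\mathcal R|\le C\int_0^T\Big[\bb(s)\sqrt{A/\ba(s)}+\sqrt A\,\norm{b}_{L^2(0,s)}\Big]\Delta^6e^{C\Delta}\,d\sigma(s).
\end{equation}

By Lemma 2, $A\le C\epsilon^{-2}[h+\bb(T)]$. Since $h\le\ba$ and $\bb\le C\ba$, it follows that $A\bb(s)/\ba(s)\le C\epsilon^{-2}\bb(T)$. Consequently
\[
A\norm{b}_{L^2(0,s)}^2\le\int_0^s\frac{A\bb^2}{\ba}\,d\sigma\le C\epsilon^{-2}\bb(T)\,\cI\bb(s)\le C\epsilon^{-2}\bb(T)\bb(s).
\]
Both terms in the bracket of \eqref{eq:calR} are therefore at most $C\epsilon^{-1}[\bb(T)\bb(s)]^{1/2}\le C\epsilon^{-1}\bb(T)e^{-\Delta/(4\ell)}$, by \eqref{eq:memory}. For small $\ell$ we conclude that
\[
|\mathcal R|\le C\epsilon^{-1}\ell^7\,\bb(T)\le C\ell\epsilon^2\bb(T)\le C\ell Q\le C\ell P .
\]
This proves Lemma 3. \hfill$\square$

\subsection{Proof of Theorem 1 for a constant force}
\label{sec:closing}

Choose $A_*$ and $\delta_*$ so small that $\ell\le\kappa^3$. Suppose that \eqref{eq:H} and $\max(\ba,\bb)\le A_*$ hold on $[0,T]$, where $T\ge2t_0$. Apply Lemma 3 at each time in $[2t_0,T]$, and \eqref{eq:initial} at earlier times. Since $a=[1+O(\kappa^2)]\ba$, we obtain on $[0,T]$
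\begin{equation}
\label{eq:closing}
p=h+\frac{K_1}4E_1[a,b]+O(\kappa^3P),\qquad
q=h_2+\frac{K_2}2E_0[\ba]+\frac{K_2}4E_2[\ba,b]+O(\kappa^2Q).
\end{equation}
In particular $p=[1+O(\kappa)]P$ and $q=[1+O(\kappa)]Q$.

We have $0\le E_1[\ba-a,\bb-b]\le\kappa^3E_1[\ba,\bb]$. By Lemma 1, $p$ and $q$ therefore differ from nondecreasing functions by $O(\kappa^3P)$ and $O(\kappa^2Q)$, respectively. As $P$ and $Q$ are nondecreasing,
\[
\bar p-p\le C\kappa^3\bar p,\qquad \bar q-q\le C\kappa^2\bar q .
\]
The constants do not depend on $\kappa$. For small $\kappa$, all inequalities in \eqref{eq:H} are thus strict at the time $T$. By continuity, \eqref{eq:H} holds until $\max(\ba,\bb)$ reaches $A_*$.

Up to that time \eqref{eq:memory} applies. Since $\bb(t_0)\ge Q(t_0)/2\ge ch^2$, we have
\[
hT\le\sigma(T)\le\sigma(t_0)+2\kappa^3\ln\frac{2A_*}{ch^2}\le\frac12\ln\frac1h
\]
for small $h$. The level $A_*$ is therefore reached at a time $T$ obeying this bound. The factor $1/2$ absorbs our change of the time unit. At that time $a(T)\ge cA_*$ by \eqref{eq:L2a}, and so $z_1(T)=[a(T)-h_1]/K_1\ge cA_*/4=:r_*$.

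\section{Removal of the force}
\label{app:B}

\subsection{End of the proof of Theorem 1}

Let $T_1$ be the first time at which $Q=\kappa^{-3}h$. It lies between $2t_0$ and the time $T$ found above, because $Q(2t_0)\le2h$ and $Q(T)\ge cA_*^2$. By \eqref{eq:up} and Lemma 2, at the time $T_1$ we have
\[
\bb\le CQ/\delta\le C_\delta h,\qquad \ba\le C(h+\ell\bb)/\delta\le C_\delta h .
\]
Decrease both amplitudes linearly to zero between $T_1$ and $T_{\rm off}=T_1+1$, and keep their initial values in the definitions of $P$ and $Q$.

Lemmas 2 and 3 remain valid, since their proofs use the form of the force only on $[0,2t_0]$. For $t\ge T_1$, the change of the amplitudes adds to $p$ and $q$ terms bounded by $h\le\kappa^3Q\le C\kappa^3P$. These are absorbed in the errors in \eqref{eq:closing}. The argument of Sec.~\ref{sec:closing} therefore applies, and $z_1$ reaches $r_*$ within the same time bound. Finally, \eqref{eq:slow} gives $\ba(T_{\rm off})\le C\ba(T_1)$, so $|z_1|+|z_2|\le C_\delta h$ on $[0,T_{\rm off}]$.

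\subsection{Proof of Theorem 2(i)}

Take $h_2=h$ in the preceding construction, and use $F(T_{\rm off})$ as the initial density of the unforced equation. It is smooth and has the marginal $g$, and its order parameter later reaches $r_*$. It remains to bound its distance from $F_0$.

Since $\bb(0)=h$ and $\bb(T_{\rm off})\le C_\delta h$, \eqref{eq:memory} gives $hT_{\rm off}\le\sigma(T_{\rm off})\le C_\delta$. Write $\rho-1/(2\pi)=\phi(\theta,\omega/h,ht)$. In the variables $x=\omega/h$ and $t'=ht$,
\[
\partial_{t'}\phi+\partial_\theta\big[(x+\widetilde V)\phi\big]=-\frac{\partial_\theta\widetilde V}{2\pi},\qquad \phi|_{t'=0}=0 ,
\]
where $\widetilde V=V/h$. The coefficients of $\widetilde V$ and the length of the time interval are bounded by $C_\delta$.

The part $\phi^{(1)}$ linear in $\widetilde V$ has finitely many modes in $\theta$, and Plancherel's theorem gives $\norm{\phi^{(1)}}_{H^2}\le C_\delta$. The difference $\phi-\phi^{(1)}$ solves the same transport equation with the source $-\partial_\theta(\widetilde V\phi^{(1)})$, which is bounded in $H^1$. The derivatives of $x+\widetilde V$ in $\theta$ and $x$ are bounded, so the standard energy estimate gives $\norm{\phi}_{H^1}\le C_\delta$.

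Since $g$ and $g'$ are bounded, $F(T_{\rm off})-F_0=g(\omega)\phi(\theta,\omega/h,hT_{\rm off})$ has norm at most $C_\delta h^{1/2}$ in $L^2$ and at most $C_\delta h^{-1/2}$ in $H^1$. Interpolation gives $D_\nu\le C_\delta h^{1/2-\nu}$, which tends to zero for $\nu<1/2$.

\section{Range of validity of the response theory}
\label{app:C}

We return to a general linearly stable model, on which the constants may now depend. We use the Paley--Wiener theorem \cite{gripenberg-90}: if $J\in L^1(0,\infty)$ and its Laplace transform differs from $1$ on ${\rm Re}\,\lambda\ge0$, then the solution of $x=f+J*x$ is $x=f+\varrho*f$ with some $\varrho\in L^1(0,\infty)$. Applied to
\[
U_n=h_ne^{in\oex t}+K_ne^{-i\alpha_n}N_n(t-\tau)+J_n*U_n ,
\]
it gives, for $U=(U_n)$ and $\mathcal N=(N_n)$ with $1\le n\le d$,
\begin{equation}
\label{eq:PW}
\norm{U}\le C\big(\norm{\bh(\cdot)}+\norm{\mathcal N}\big),\qquad
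\norm{z_n-z_n^{\rm lin}}\le C\norm{\mathcal N}.
\end{equation}
Here the norms may be those of $L^1(0,t)$ or of $L^\infty(0,t)$, and $C$ is independent of $t$.

\subsection{Proof of Theorems 2(ii) and 3(i)}

Put $v_j(\eta)=\iint e^{ij\theta+i\eta\omega}F(0)\,d\theta\,d\omega$, so that $v_0=\wh g$. Let $\mu_1=\sup_{j\ne0}\norm{v_j}_{L^1}$, $\mu_\infty=\sup_{j\ne0}\norm{v_j}_{L^\infty}$, and $X(t)=\int_0^t\sum_m|U_m|\,ds$. The expansion of Sec.~\ref{sec:paths} reads
\[
z_n(t)=\sum_{k\ge0}\ \sum_{\bn:\,n_k=n}c_{\bn}\int_{0<t_1<\dots<t_k<t}v_{n_0}\Big(nt-\sum_jm_jt_j\Big)\prod_{j=1}^kU_{m_j}(t_j)\,dt_1\cdots dt_k .
\]
For $1\le n\le d$ we have $|n_j|\le d(k-j+1)$, so the weights $|c_{\bn}|$ of the paths of length $k$ sum to at most $C^kk!$. Because $|\rho_j|\le1$, the remainder after $k$ iterations is at most $(CX)^k$. The expansion is thus valid while $X$ is small.

The term with $n_0=0$ and $k=1$ is the linear term in \eqref{eq:Nn}. To bound the others in $L^1$, integrate $|v_{n_0}|$ over $t$ first. To bound them in $L^\infty$, use $\mu_\infty$ if $n_0\ne0$, and integrate $|\wh g|$ over $t_1$ if $n_0=0$. For small $X$ this gives
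\begin{equation}
\label{eq:Nbounds}
\norm{\mathcal N}_{L^1(0,t)}\le C(\mu_1+X^2),\qquad
\norm{\mathcal N}_{L^\infty(0,t)}\le C\big(\mu_\infty+X\norm{U}_{L^\infty(0,t)}\big).
\end{equation}

Suppose that $\mu=\mu_1+\int_0^\infty\norm{\bh(t)}dt$ is small. By \eqref{eq:PW}, $X\le C(\mu+X^2)$, and continuity gives $X(\infty)\le C\mu$. The second bound in \eqref{eq:Nbounds} then yields $\norm{U}_{L^\infty}\le C(\mu_\infty+\sup_t\norm{\bh})$, and the same bound for $z_n$. Moreover $z_n$ is integrable. It is uniformly continuous, since \eqref{eq:moments} gives
\[
|z_n(t)-z_n(t')|\le\int g\,\min\big[2,C(1+|\omega|)|t-t'|\big]\,d\omega .
\]
Hence $z_n(t)\to0$.

For Theorem 3(i) we have $\mu_1=\mu_\infty=0$ and $\mu=\norm{\bh}T_{\rm off}$. The stated error bound follows from \eqref{eq:PW} and \eqref{eq:Nbounds}.

For Theorem 2(ii), the Cauchy--Schwarz inequality gives $\mu_1\le CD_\nu$ when $\nu>1/2$. Both $F(0)$ and $F_0$ have the marginal $g$, so splitting the integral at $|\omega|=M$ gives
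\[
\mu_\infty\le\norm{F(0)-F_0}_{L^1}\le C\sqrt M\,D_\nu+C/M .
\]
The choice $M=D_\nu^{-2/3}$ completes the proof.

\subsection{Proof of Theorem 3(ii)}

For $d=1$ we have $\rho_j=w^j$ for $j\ge0$, with $\partial_tw=i\omega w+\frac12(U_1-U_1^*w^2)$. Let $M(t)=\sup_{s\le t}|U_1(s)|$. As in \eqref{eq:w}, on the line ${\rm Im}\,\omega=\gamma_0$ we have $|w|\le CM$ and $|w-w^{(1)}|\le CM^3$, where $w^{(1)}$ is linear in $U_1$. Shifting the contour in $z_1=\int gw\,d\omega$ gives $|N_1|\le CM^3$.

By \eqref{eq:PW}, $M\le C(|h_1|+M^3)$, so $M\le C|h_1|$ for all times if $h_1$ is small. Then \eqref{eq:PW} shows that $z_1$ and $U_1$ differ from their linearized values by $O(|h_1|^3)$, uniformly in time. The same is true of $w$ on the shifted line. Substituting this into $z_2=\int gw^2\,d\omega$ gives the second assertion.

\end{widetext}

\end{document}
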